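# Universality of composite viscosity approximation for strongly monotone inclusions over fixed point sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the inclusion $0\in Ax+x-f(x)+N_{\mathrm{Fix}(T)}(x)$ in a Hilbert space without a constraint qualification. Here $A$ is an arbitrary maximal monotone operator, $f$ is a contraction and $T$ is nonexpansive. Fix $A$, $f$ and a closed convex set $K$ that meets the domain of $A$. We prove that an explicit viscosity scheme with slowly varying steps converges for every $T$ with $\mathrm{Fix}(T)=K$ exactly when the problem is well posed in a Levitin–Polyak sense. Otherwise, once an idle coordinate is added, every method that is correct under Slater's condition fails for some $T$, even if it is randomized and uses exact values of $T$.

We also determine the operators for which the scheme converges whenever $\mathrm{Fix}(T)$ meets the closure of the domain, idle coordinates being allowed. They are those generated locally by a monotone equilibrium bifunction that is weakly lower semicontinuous and diagonally convex in its second variable (convex, in finite dimension). For finitely many such operators, a fully split scheme converges strongly whenever its steps tend to zero and are not summable.

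*2020 Mathematics Subject Classification.* 47H05, 47H09, 47J25, 49J40, 49K40.

*Key words and phrases.* Viscosity approximation, equilibrium problem, maximal monotone operator, constraint qualification, well-posedness.

## 1. Introduction

Throughout, $H$ is a real Hilbert space, $T:H\to H$ is nonexpansive with fixed point set $\mathrm{Fix}(T)$, and $f:H\to H$ is a $\rho$-contraction, $0\le\rho<1$. The normal cone of a closed convex set $K$ is denoted by $N_K$. Given a maximal monotone operator $A$ with domain $D(A)$, we consider the inclusion

$$0\in Ax+x-f(x)+N_K(x),\qquad K=\mathrm{Fix}(T).\tag{1.1}$$

For $A=0$ this is the viscosity problem of Moudafi [21]. For $A=\lambda(I-S)$, with $\lambda>0$ and $S$ nonexpansive, it is a regularization of the hierarchical fixed point problem of Moudafi and Maingé [22]. Set-valued operators arise from the equilibrium problems of Blum and Oettli [9].

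Ceng, Petruşel and Yao [14] proved that a composite viscosity scheme converges strongly to a common solution of fixed point problems, a variational inequality and an equilibrium problem, provided that a common solution exists. Each of their steps requires the point $u_n\in C$ with

$$F(u_n,y)+h(u_n,y)+\tfrac1{r_n}\langle u_n-x_n,y-u_n\rangle\ge0,\quad\forall y\in C,\tag{1.2}$$

where $F$ and $h$ are monotone bifunctions.

When a common solution is not assumed, or when $F$ and $h$ are treated separately, qualification conditions appear. The explicit hierarchical results recalled in [14, Theorems 1.2 and 1.3] assume $\mathrm{Fix}(T)\cap\operatorname{int}C\ne\emptyset$. The penalty schemes for general monotone operators in [3, 4, 10] assume that $A+N_K$ is maximal and that the inclusion has a solution. Briceño-Arias [12] splits the equilibrium problem for $F+h$ when $\operatorname{span}(C-C)$ is closed or the sum of the associated operators has a zero. These works also treat problems that are not strongly monotone, but the difficulty is already present in (1.1). For example, if $A$ is the normal cone of a disc and $K$ is a tangent line, then (1.1) usually has no solution, although the point of tangency is clearly the right answer. For subdifferentials, the product formula of Kato and Masuda [18] and the variational sum [2] need no qualification.

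This leaves three questions. Exactly when does a viscosity scheme for (1.1) converge? Can another method succeed where it fails? Which operators never need a qualification? We answer them as follows.

1. Let $K\cap D(A)\ne\emptyset$. With slowly varying steps, such as $\alpha_n=(n+1)^{-1/2}$, scheme (3.1) converges for every $T$ with $\mathrm{Fix}(T)=K$ if and only if $(A,f,K)$ is well posed in the sense of Definition 2.1 (Theorem 3.8).

2. If $(A,f,K)$ is not well posed, every method that is correct under Slater's condition diverges for some $T$ on $H\times\mathbf R$ with $\mathrm{Fix}(T)=K\times\{\xi\}$ (Theorem 3.8). The method may be discontinuous and randomized, and it may know $A$, $f$ and $K$. In this sense viscosity approximation is universal.

3. Suppose that $\mathrm{Fix}(T)$ is only required to meet $\overline{D(A)}$, and allow idle coordinates. Then convergence always holds if and only if $A$ is locally generated by a bifunction satisfying (f1), (f2) and (f4′) below (Theorem 3.11). For such operators the conditions $\alpha_n\to0$ and $\sum\alpha_n=\infty$ suffice, and finite sums can be split (Theorem 3.10).

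Thus equilibrium bifunctions, which are an assumption in [14], are in this weak form necessary for qualification-free convergence of any method.

## 2. Preliminaries

We write $\rightharpoonup$ for weak convergence and $\omega_w(x_n)$ for the set of weak cluster points. Put $\kappa=1-\rho$, so that $I-f$ is $\kappa$-strongly monotone. The letter $\tau$ stands for either the norm topology or the weak topology.

The following facts are standard [6]. If $x_n\rightharpoonup x$ and $x_n-Tx_n\to0$, then $Tx=x$. The set $C_A=\overline{D(A)}$ is convex. The resolvent $J^A_\alpha=(I+\alpha A)^{-1}$ is nonexpansive, $J^A_\alpha x$ tends to the projection of $x$ onto $C_A$ as $\alpha\to0$, and

$$\|J^A_{\alpha'}x-J^A_\alpha x\|\le\frac{|\alpha-\alpha'|}{\alpha}\,\|x-J^A_\alpha x\|.\tag{2.1}$$

We call a closed convex set $P$ a *Slater set* if $\operatorname{int}P\cap D(A)\neq\emptyset$. Then $A+N_P$ is maximal monotone by Rockafellar's theorem, so (1.1) with $K=P$ has a unique solution $u(P)$.

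*Adding $m$ idle coordinates* means replacing $A$ by the operator $A^{(m)}(x,\xi)=Ax\times\{0\}$ on $H\times\mathbf R^m$.

For $(v,v^*)$ in the graph of $A$ we use the affine function

$$\ell_v(y)=\langle v^*,v-y\rangle,$$

the element $v^*$ being understood. Monotonicity reads $\ell_v(w)+\ell_w(v)\ge0$. Let $Q(A)$ be the set of $y$ for which there is $c\ge0$ with

$$\ell_v(y)\ge-c\,(1+\|v-y\|)\quad\text{on the whole graph of }A.\tag{2.2}$$

By monotonicity, $D(A)\subset Q(A)$.

**Definition 2.1.** Let $K$ be closed and convex. A bounded sequence $\{v_n\}$ is *approximating* for $(A,f,K)$ if $\omega_w(v_n)\subset K$ and there are $v_n^*\in Av_n$ with

$$\limsup_{n\to\infty}\ \sup_{y\in K}\ \langle v_n^*+v_n-f(v_n),\,v_n-y\rangle\le0.\tag{2.3}$$

The triple is *$\tau$-well posed* if every approximating sequence converges in $\tau$.

Two approximating sequences can be interlaced, so in the well-posed case they all have the same limit. This is a variant of Levitin–Polyak well-posedness [17, 20], in which $\operatorname{dist}(v_n,K)\to0$ is replaced by $\omega_w(v_n)\subset K$ and no solution is assumed to exist.

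**Definition 2.2.** Fix $A$ and $f$. A *method* has a random seed and access to an unknown nonexpansive mapping $T$ on $H\times\mathbf R$. At step $n$ it chooses a query $X_n$, receives the answer $TX_n$, and then outputs $z_n\in H$. Queries and outputs are arbitrary functions of the seed and the answers received so far. We require only that, for each $T$, they are strongly measurable in the seed.

The method is *$\tau$-correct* if $z_n\to u(P)$ in $\tau$ almost surely whenever $\mathrm{Fix}(T)=P\times\{\xi\}$ for a Slater set $P$ and some $\xi\in\mathbf R$.

The triple $(A,f,K)$ is *$\tau$-solvable* if there are a $\tau$-correct method and $\eta>0$ such that $\{z_n\}$ converges in $\tau$ with probability at least $\eta$ whenever $\mathrm{Fix}(T)=K\times\{\xi\}$ for some $\xi$. Nothing is required of the limit.

**Definition 2.3.** The operator $A$ has *property* (E) if, for all sequences in its graph with $v_n\rightharpoonup a$ and $w_n\rightharpoonup b$, and for all $s\in(0,1)$,

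$$\liminf_{n\to\infty}\,\big[(1-s)\ell_{v_n}(y)+s\,\ell_{w_n}(y)\big]\ge0,\qquad\text{where }y=(1-s)a+sb.\tag{E}$$

The elements $v_n^*$ and $w_n^*$ may be unbounded. For constant sequences, (E) is monotonicity. The choice $w_n=v_n$ gives a condition reminiscent of Brezis's pseudomonotonicity [11]:

$$v_n\rightharpoonup y\ \Longrightarrow\ \liminf_{n\to\infty}\ell_{v_n}(y)\ge0.\tag{E$_0$}$$

For a bifunction $F:C\times C\to\mathbf R$ on a closed convex set, the usual conditions are:

- (f1) $F(x,x)=0$;
- (f2) $F(x,y)+F(y,x)\le0$;
- (f3) $\limsup_{t\downarrow0}F(x+t(z-x),y)\le F(x,y)$;
- (f4) $F(x,\cdot)$ is convex and lower semicontinuous.

Together, (f1) and (f4) imply the next condition, whose second half is the diagonal convexity of Zhou and Chen [28].

- (f4′) $F(x,\cdot)$ is weakly lower semicontinuous, and $\sum_j\lambda_jF(x,u_j)\ge0$ whenever $x=\sum_j\lambda_ju_j$ is a finite convex combination of points of $C$.

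We say that a bifunction $F$ on $C_A$ *generates* $A$ if

$$v^*\in Av\iff v\in C_A\ \text{ and }\ F(y,v)\le\langle v^*,v-y\rangle\ \ \forall y\in C_A.\tag{2.4}$$

Under (f1)–(f4) this is the usual operator of $F$ [1], written in Minty's form.

**Lemma 2.4** ([27]). *Let $a_n\ge0$ satisfy $a_{n+1}\le(1-\gamma_n)a_n+o(\gamma_n)$, where $\gamma_n\in(0,1)$ and $\sum\gamma_n=\infty$. Then $a_n\to0$.*

**Lemma 2.5** (Denjoy–Young–Saks; [26, Chapter IX, §4]). *For an arbitrary function $d:\mathbf R\to\mathbf R$, one has $\limsup_{\sigma\downarrow0}(d(t+\sigma)-d(t))/\sigma>-\infty$ for almost every $t$.*

**Lemma 2.6.** *If (1.1) has a solution $u$, then every approximating sequence converges strongly to $u$.*

*Proof.* There is $g\in Au+u-f(u)$ with $\langle g,y-u\rangle\ge0$ on $K$. Strong monotonicity gives

$$\kappa\|v_n-u\|^2\le\langle v_n^*+v_n-f(v_n),v_n-u\rangle-\langle g,v_n-u\rangle.$$

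The right side has nonpositive upper limit, by (2.3) and $\omega_w(v_n)\subset K$. □

**Lemma 2.7.** *Let $y\in C_A$.*

(i) *For $v^*\in Av$, $\lambda\in(0,1)$ and $\varepsilon>0$, there is $(w,w^*)$ in the graph of $A$ with*

$$\|w-y-\lambda(v-y)\|\le\varepsilon,\qquad\ell_w(y)\le\lambda\ell_v(y)+\varepsilon.$$

(ii) *If* (E$_0$) *holds, then $y\in Q(A)$.*

*Proof.* (i) Put $p=y+\lambda(v-y)\in C_A$, $w=J^A_rp$ and $w^*=(p-w)/r$. Then $\ell_w(p)\le0$, and $w\to p$ as $r\to0$. Hence

$$(1-\lambda)\ell_w(y)\le-\lambda\ell_w(v)\le\lambda\ell_v(w)\longrightarrow\lambda\ell_v(p)=\lambda(1-\lambda)\ell_v(y).$$

(ii) Otherwise there are graph points with $\ell_{v_n}(y)\le-n(1+\|v_n-y\|)$. Part (i), with $\lambda^{-1}=n(1+\|v_n-y\|)$ and $\varepsilon=1/n$, gives $w_n\to y$ with $\limsup\ell_{w_n}(y)\le-1$. This contradicts (E$_0$). □

## 3. Main results

Let $A_1,\dots,A_N$ be maximal monotone, $\beta\in(0,1)$ and $\{\alpha_n\}\subset(0,1)$. Starting from $x_1\in H$, consider the composite viscosity scheme

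$$\begin{cases}y_{n,0}=x_n,\qquad y_{n,i}=J^{A_i}_{\alpha_n}y_{n,i-1},\quad i=1,\dots,N,\\[2pt] x_{n+1}=\alpha_nf(y_{n,N})+(1-\alpha_n)\big[(1-\beta)y_{n,N}+\beta Ty_{n,N}\big].\end{cases}\tag{3.1}$$

It combines viscosity and Mann steps, as in [14], with Passty's product of resolvents with vanishing parameters [24]. The scheme *for $A$* is the case $N=1$, $A_1=A$. We use the conditions

- (H1) $\alpha_n\to0$ and $\sum\alpha_n=\infty$;
- (H2) $|\alpha_n-\alpha_{n-1}|=o(\alpha_n^{5/2})$.

Both hold for $\alpha_n=(n+1)^{-\theta}$ with $0<\theta<2/3$.

Put $W=(1-\beta)I+\beta T$. For one step from $x$ with parameter $\alpha\in(0,1)$, write

$$v_0=x,\qquad v_i=J^{A_i}_\alpha v_{i-1},\qquad v_i^*=\frac{v_{i-1}-v_i}{\alpha},\qquad\Psi_\alpha x=\alpha f(v_N)+(1-\alpha)Wv_N.$$

The mapping $\Psi_\alpha$ is a $(1-\kappa\alpha)$-contraction, and $\bar x_\alpha$ denotes its fixed point. We also set

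$$\Gamma_{x,\alpha}(y)=\frac{\|x-y\|^2-\|\Psi_\alpha x-y\|^2}{2\alpha},\qquad\Delta=\sum_{i=1}^N\|v_i-v_{i-1}\|^2+\beta(1-\beta)\|v_N-Tv_N\|^2.$$

**Lemma 3.1.** *Let $y\in\mathrm{Fix}(T)\cap\bigcap_iQ(A_i)$. Then $\{x_n\}$ and $\{\bar x_\alpha\}$ are bounded. For $x$ in a bounded set and $\alpha\in(0,1)$, the points $v_i$ are bounded, and there is a constant $L$ such that*

$$\Gamma_{x,\alpha}(y)\ge\sum_{i=1}^N\ell_{v_i}(y)+\langle x-f(x),x-y\rangle+\frac{\Delta}{4\alpha}-L\alpha.\tag{3.2}$$

*In particular, $\Gamma_{x,\alpha}(y)-\Delta/(4\alpha)$ is bounded below for such $x$ and $\alpha$.*

*Proof.* We have

$$\|v_i-y\|^2=\|v_{i-1}-y\|^2-\|v_i-v_{i-1}\|^2-2\alpha\ell_{v_i}(y).\tag{3.3}$$

Let $c$ satisfy (2.2) for all $A_i$, and put $r_i=\max\{1,\|v_i-y\|\}$. Then $r_i^2\le r_{i-1}^2+4c\alpha r_i$, so $r_i\le r_{i-1}+4c\alpha$. It follows that

$$\|\Psi_\alpha x-y\|\le(1-\kappa\alpha)r_0+\alpha\big(4Nc+\|f(y)-y\|\big).$$

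Thus every sufficiently large closed ball about $y$ is invariant under all $\Psi_\alpha$. This proves the boundedness claims.

Next,

$$\|Wv_N-y\|^2\le\|v_N-y\|^2-\beta(1-\beta)\|v_N-Tv_N\|^2$$

and

$$\|\Psi_\alpha x-y\|^2=\|Wv_N-y\|^2-2\alpha\langle Wv_N-f(v_N),Wv_N-y\rangle+O(\alpha^2).$$

The last inner product differs from $\langle x-f(x),x-y\rangle$ by at most $L'\sqrt\Delta$ for some constant $L'$. Since $L'\sqrt\Delta\le\Delta/(4\alpha)+L'^2\alpha$, combining these relations with (3.3) gives (3.2). □

The next lemma uses the classical idea of following an implicit path; see, for example, [13].

**Lemma 3.2.** *Let $K=\mathrm{Fix}(T)$ meet $Q(A)$, and let* (H1) *and* (H2) *hold. Then the scheme for $A$ satisfies $\|x_n-v_n\|\to0$ for some approximating sequence $\{v_n\}$ of $(A,f,K)$.*

*Proof.* Let $v=J^A_\alpha\bar x_\alpha$ and $v^*=(\bar x_\alpha-v)/\alpha$. The fixed point equation reads

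$$\alpha\,(v^*+v-f(v))=(1-\alpha)(Wv-v).$$

Hence $\langle v^*+v-f(v),v-y\rangle\le0$ for all $y\in K$. Since $\Gamma_{\bar x_\alpha,\alpha}=0$, Lemma 3.1 gives $\|\bar x_\alpha-v\|+\|v-Tv\|=O(\sqrt\alpha)$. Therefore $v_n=J^A_{\alpha_n}\bar x_{\alpha_n}$ is approximating, and $\|v_n-\bar x_{\alpha_n}\|\to0$.

By (2.1), there is a constant $L$ with $\|\Psi_{\alpha'}\bar x_\alpha-\bar x_\alpha\|\le L|\alpha-\alpha'|/\sqrt\alpha$. Consequently

$$\|\bar x_{\alpha_n}-\bar x_{\alpha_{n-1}}\|\le\frac{L|\alpha_n-\alpha_{n-1}|}{\kappa\alpha_n\sqrt{\alpha_{n-1}}}=o(\alpha_n).$$

So $a_n=\|x_n-\bar x_{\alpha_{n-1}}\|$ satisfies $a_{n+1}\le(1-\kappa\alpha_n)a_n+o(\alpha_n)$, and Lemma 2.4 applies. □

**Lemma 3.3.** *Suppose that $(A,f,K)$ is not $\tau$-well posed. Then there are a $\tau$-continuous seminorm $\nu\le\|\cdot\|$, a number $\delta>0$ and Slater sets $P_1\supset P_2\supset\cdots$ such that*

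$$\bigcap_jP_j=K,\qquad\nu\big(u(P_{j+1})-u(P_j)\big)\ge\delta\quad\forall j.$$

*Proof.* Take an approximating sequence $\{v_n\}$ that does not converge in $\tau$. It is not Cauchy for $\nu=\|\cdot\|$ in the norm case, or for some $\nu=|\langle e,\cdot\rangle|$ with $\|e\|=1$ in the weak case. Hence there is $\delta>0$ such that, for each $w\in H$, we have $\nu(v_n-w)\ge2\delta$ for infinitely many $n$.

Put $g_n=v_n^*+v_n-f(v_n)$, and choose positive $\varepsilon_n\to0$ with $\langle g_n,v_n-y\rangle\le\varepsilon_n$ on $K$. The weakly open convex set

$$G_n=\{y:\langle g_n,v_n-y\rangle<2\varepsilon_n\}$$

contains $K$ and $v_n$. It therefore contains all but finitely many terms of the sequence. Passing to a subsequence, we may assume that $v_m\in G_j$ for $m\ge j$ and that $\nu(v_{j+1}-v_j)\ge2\delta$.

Choose positive $r_j\downarrow0$ with $r_j\|g_j\|\le\varepsilon_j$. Let $P_j$ be the set of points at distance at most $r_j$ from $\overline{\operatorname{conv}}\,(K\cup\{v_m:m\ge j\})$. These sets decrease, and $v_j\in\operatorname{int}P_j$. Their intersection is $K$, by the separation theorem and $\omega_w(v_n)\subset K$. Moreover, $\langle g_j,v_j-y\rangle\le3\varepsilon_j$ on $P_j$.

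For $u=u(P_j)$ there is $g\in Au+u-f(u)$ with $\langle g,v_j-u\rangle\ge0$. Thus

$$\kappa\|v_j-u\|^2\le\langle g_j-g,v_j-u\rangle\le3\varepsilon_j.$$

It remains to discard finitely many indices. □

The following construction is a resisting oracle in the sense of [23]. For barriers to algorithms with inexact information, see [5]. Here the answers are exact, and the idle coordinate prevents the method from querying a fixed point.

**Lemma 3.4.** *Suppose that $(A,f,K)$ is not $\tau$-well posed. For every $\tau$-correct method and every $\eta>0$, there is a proximal mapping $T$ on $H\times\mathbf R$, with $\mathrm{Fix}(T)=K\times\{\xi\}$, for which $\{z_n\}$ diverges in $\tau$ with probability at least $1-2\eta$. In particular, the triple is not $\tau$-solvable.*

*Proof.* Take $\nu$, $\delta$ and $P_j$ from Lemma 3.3, and fix $o\in K$. We will choose:

- sets $D_1\supset D_2\supset\cdots$ from among the $P_j$;
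- nondegenerate compact intervals $[0,1]=I_0\supset I_1\supset\cdots$ with $|I_n|\le2^{-n}$;
- numbers $1=c_1\ge c_2\ge\cdots>0$.

Put $\psi_0=0$ and

$$\psi_n=\max_{i\le n}c_i\operatorname{dist}(\cdot,D_i\times I_i)^2,\qquad\psi_\infty=\sup_n\psi_n.$$

All these distances are at most $q(X)=\|X\|+\|o\|+1$, so the functions are convex and continuous. For $0\le n\le\infty$, let $T_nX$ be the minimizer of $\psi_n+\frac12\|\cdot-X\|^2$. Then $T_n$ is nonexpansive, and its fixed points are the zeros of $\psi_n$.

*Stage $n$.* Suppose that $\psi_{n-1}$, $c_n$ and $D_n$ are given. Let $X_n$ be the $n$th query when the method is run on $T_{n-1}$. Among sufficiently many short disjoint subintervals of $I_{n-1}$, choose $I_n$ so that the last coordinate of $X_n$ lies in $I_n$ with probability less than $\eta2^{-n}$. Put $Y_n=T_nX_n$.

If $\psi_n(Y_n)=0$, then $0\le\psi_n\le\|\cdot-Y_n\|^2$. In that case $\partial\psi_n(Y_n)=\{0\}$, so $X_n=Y_n\in D_n\times I_n$. This event therefore has probability less than $\eta2^{-n}$. We can thus choose $c_{n+1}\in(0,c_n]$ so that

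$$Z_n=\{\psi_n(Y_n)<c_{n+1}q(Y_n)^2\}$$

also has probability less than $\eta2^{-n}$.

However the construction continues, we have $\psi_m\ge\psi_n$ for $n\le m\le\infty$. Outside $Z_n$ equality holds at $Y_n$, and hence $T_mX_n=Y_n$. By induction, outside $Z_1\cup\dots\cup Z_n$ the first $n$ queries, answers and outputs are the same for all $T_m$ with $n\le m\le\infty$.

*Choice of the sets $D_n$.* Put $n_0=0$, and suppose that stages $1,\dots,n_{j-1}$ are fixed. Continue provisionally with $D_n=P_j$ for all $n>n_{j-1}$. The resulting mapping has fixed point set $P_j\times\{\xi_j\}$ for some $\xi_j$. By correctness, there is $n_j>n_{j-1}$ such that the run on this mapping satisfies

$$\nu\big(z_{n_j}-u(P_j)\big)\le\delta/3\tag{3.4}$$

outside an event of probability at most $\eta2^{-j}$. Keep stages $1,\dots,n_j$, including the choice of $c_{n_j+1}$. Discard the later ones and pass to $j+1$.

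The final mapping $T=T_\infty$ has fixed point set $K\times\{\xi\}$. Outside an event of probability at most $2\eta$, its run agrees with the $j$th provisional run up to step $n_j$ and satisfies (3.4), for every $j$. Then $\nu(z_{n_{j+1}}-z_{n_j})\ge\delta/3$ for every $j$. □

The next three lemmas concern property (E).

**Lemma 3.5.** *If $A$ does not have property* (E)*, there are a segment $K\subset C_A\times\mathbf R$ and a constant mapping $f$ such that $(A^{(1)},f,K)$ is not weakly well posed.*

*Proof.* *Case 1:* (E$_0$) *fails.* There are $v_n\rightharpoonup y$ with $\ell_{v_n}(y)\le-\eta<0$. Lemma 2.7(i), with a small fixed $\lambda$, gives $w_n\rightharpoonup y$ and $\theta>0$ such that

$$\limsup_n\big[\ell_{w_n}(y)+\|w_n-y\|^2\big]\le-\lambda\eta+\lambda^2\sup_n\|v_n-y\|^2\le-2\theta^2.$$

Then $(w_n,(-1)^n\theta)$ is approximating for $K=\{y\}\times[-\theta,\theta]$ and $f\equiv(y,0)$. It does not converge weakly.

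*Case 2:* (E$_0$) *holds.* Take $v_n\rightharpoonup a$, $w_n\rightharpoonup b$ and $s$ that violate (E). After passing to a subsequence, the bracket in (E) stays below a negative constant. By (E$_0$), the vector $e=b-a$ is nonzero. Put $y_t=a+te$.

By Lemma 2.7(ii), the affine functions $t\mapsto\ell_{v_n}(y_t)$ and $t\mapsto\ell_{w_n}(y_t)$ are uniformly bounded below on $[0,1]$. Both are then bounded above at the interior point $s$, so they are uniformly bounded. We may assume that they converge to affine functions $L_a$ and $L_b$. The failure of (E) means that

$$\frac{L_b(s)}{1-s}<-\frac{L_a(s)}{s}.$$

Choose $\gamma\in\mathbf R$, $\delta>0$ and $0<t_1<s<t_2<1$ with

$$\frac{L_b(t_2)}{1-t_2}\le\gamma-\delta,\qquad-\frac{L_a(t_1)}{t_1}\ge\gamma+\delta,\qquad(t_2-t_1)\|e\|^2\le\delta.$$

Put $p=y_{t_1}$ and $q=y_{t_2}$.

Fix $\lambda\in(0,1)$, and apply Lemma 2.7(i) to $q$ and $w_n$ with $\varepsilon=1/n$. We obtain graph points $w_n'\rightharpoonup q_\lambda=q+\lambda(1-t_2)e$ with

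$$\limsup_n\|w'_n-q\|=O(\lambda),\qquad\limsup_n\ell_{w_n'}(q)\le\lambda(1-t_2)(\gamma-\delta).$$

By (E$_0$), $\liminf_n\ell_{w'_n}(q_\lambda)\ge0$. Since

$$\ell_{w'_n}(q)-\ell_{w'_n}(q_\lambda)=\lambda(1-t_2)\langle w_n'^*,e\rangle,$$

it follows that $\limsup_n\langle w_n'^*,e\rangle\le\gamma-\delta$. A diagonal choice as $\lambda\to0$ gives graph points with

$$q_k\to q,\qquad\limsup_k\ell_{q_k}(q)\le0,\qquad\limsup_k\langle q_k^*,e\rangle\le\gamma-\delta.$$

The same argument, applied to $p$ and $v_n$, gives

$$p_k\to p,\qquad\limsup_k\ell_{p_k}(p)\le0,\qquad\liminf_k\langle p_k^*,e\rangle\ge\gamma+\delta.$$

Choose $z$ with $\langle z-y_s,e\rangle=\gamma$. Then

$$\limsup_k\langle q_k^*+q_k-z,e\rangle\le0\le\liminf_k\langle p_k^*+p_k-z,e\rangle.$$

So, with $f\equiv z$, both sequences satisfy the inequality in (2.3) at $p$ and at $q$, and hence uniformly on $[p,q]$. Interlacing them gives an approximating sequence with two cluster points. Finally, append the coordinate $0$. □

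Representations of monotone operators by saddle functions and bifunctions go back to Krauss [19]; see also [1, 8]. What matters in the next lemma is that $F$ is finite, and zero on the diagonal, on the whole closed set $C_A$.

**Lemma 3.6.** *Let $D(A)$ be bounded. Then $A$ has property* (E) *if and only if it is generated by a real-valued bifunction on $C_A$ satisfying* (f1), (f2) *and* (f4′)*. If $\dim H<\infty$, then* (f4′) *can be replaced by* (f4).

*Proof.* If $F$ generates $A$, then $\ell_v(y)\ge F(y,v)$, and (f4′) gives (E).

Conversely, assume (E). For $x,u\in C_A$ put

$$\mu(x,u)=\sup_U\ \inf\{\ell_v(x):v\in U,\ v^*\in Av\},$$

where $U$ runs through the weak neighbourhoods of $u$. The function $\mu(x,\cdot)$ is weakly lower semicontinuous, and it is bounded below by Lemma 2.7(ii). Every point in the weak closure of a bounded subset of a Hilbert space is the weak limit of a sequence from that subset. Applying this in $H\times\mathbf R$, we see that if $\mu(x,u)<\infty$, there are $v_k\rightharpoonup u$ with $\ell_{v_k}(x)\to\mu(x,u)$.

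Let $x=\sum_j\lambda_ju_j$ be a convex combination in $C_A$ with all $\lambda_j>0$. We claim that

$$\sum_j\lambda_j\mu(x,u_j)\ge0.\tag{3.5}$$

We may assume that all the terms are finite. Each $\ell_v(u_j)$ is bounded below on the graph, and $\ell_v(x)=\sum_j\lambda_j\ell_v(u_j)$. So an upper bound on $\ell_v(x)$ bounds every $\ell_v(u_j)$.

Let $w_k=J^A_{1/k}x$ and $w_k^*=k(x-w_k)$. Then $w_k\to x$ and $\ell_{w_k}(x)\le0$, so $\ell_{w_k}(x)\to0$ by (E$_0$). Along a subsequence, $\ell_{w_k}(u_j)\to-\pi_j$, where $\sum_j\lambda_j\pi_j=0$. Fix $j$, and take $v_k\rightharpoonup u_j$ with $\ell_{v_k}(x)\to\mu(x,u_j)$. Property (E) at the point $(1-s)x+su_j$ gives

$$-(1-s)s\,\pi_j+s(1-s)\mu(x,u_j)+s^2\sup_k\ell_{v_k}(u_j)\ge0.$$

Divide by $s$ and let $s\to0$. We get $\mu(x,u_j)\ge\pi_j$, which proves (3.5).

Now define

$$F(x,y)=2\mu\big(x,\tfrac{x+y}2\big).$$

It satisfies (f4′) by (3.5), and in particular $F(x,x)\ge0$. For $p=(x+y)/2$ and $w=J^A_rp$ we have $\ell_w(x)+\ell_w(y)=2\ell_w(p)\le0$. Letting $r\to0$ gives (f2). Hence $F$ is finite and satisfies (f1).

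Lemma 2.7(i) with $\lambda=1/2$ gives $F(y,v)\le\ell_v(y)$. So the operator defined by the right side of (2.4) extends $A$. It is monotone, because any two of its elements satisfy, with $y=(v+w)/2$,

$$0\le F(y,v)+F(y,w)\le\tfrac12\langle v^*-w^*,v-w\rangle.$$

By maximality, (2.4) holds.

If $\dim H<\infty$, replace $F(x,\cdot)$ by its convex hull on the compact set $C_A$. This hull is finite and lower semicontinuous [25, Corollary 3.47], and it vanishes at $x$ by (f1) and (f4′). Decreasing $F$ preserves (f2) and the inequality $F(y,v)\le\ell_v(y)$. Hence (2.4) follows as before. □

**Lemma 3.7.** *Let $A_1,\dots,A_N$ have property* (E)*, and let $K=\mathrm{Fix}(T)\cap\bigcap_iC_{A_i}$ be nonempty. Then $\bar x_\alpha$ converges strongly to some $x^*\in K$ as $\alpha\to0$.*

*Moreover, let $p_k\rightharpoonup b$ and $\gamma_k\to0$, with $\gamma_k\in(0,1)$. Suppose that $\Gamma_{p_k,\gamma_k}(y')$ is bounded above for some $y'\in K$. Then $b\in K$, and for $s\in(0,1)$ and $y=(1-s)x^*+sb$,*

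$$\liminf_k\big[\Gamma_{p_k,\gamma_k}(y)-\kappa\|p_k-y\|^2\big]\ge0.\tag{3.6}$$

*Proof.* By Lemma 2.7(ii), Lemma 3.1 applies at every point of $K$. Along a sequence as in the statement it gives $\Delta\to0$. So the intermediate points $v_1,\dots,v_N$ all converge weakly to $b$, and $b\in K$.

This applies in particular to the fixed points, for which $\Gamma=0$. Choose $\gamma_k'\to0$ with $\bar x_{\gamma'_k}\rightharpoonup x^*$, so that $x^*\in K$. Write (3.2) at $y$ for $\bar x_{\gamma_k'}$ and for $p_k$, and add the two inequalities with weights $1-s$ and $s$. By (E), the two terms belonging to each $A_i$ have a sum with nonnegative lower limit. For the terms containing $f$, use

$$\langle x-f(x),x-y\rangle\ge\kappa\|x-y\|^2+\langle y-f(y),x-y\rangle$$

and $(1-s)\bar x_{\gamma'_k}+sp_k\rightharpoonup y$. Division by $s$ gives (3.6).

Finally, apply (3.6) to any weakly convergent sequence $p_k=\bar x_{\gamma_k}$ with $\gamma_k\to0$. We obtain $p_k\to y$ strongly, and hence $b=y=x^*$. □

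We can now prove the universality theorem.

**Theorem 3.8.** *Let $A$ be maximal monotone, $f$ a contraction, and $K$ a closed convex set that meets $Q(A)$, for example one that meets $D(A)$. Let $\tau$ be the norm or the weak topology. Fix $x_1$, $\beta$ and steps satisfying* (H1) *and* (H2)*. The following are equivalent.*

(a) *The triple $(A,f,K)$ is $\tau$-well posed.*

(b) *Scheme (3.1) for $A$ converges in $\tau$ for every nonexpansive $T:H\to H$ with $\mathrm{Fix}(T)=K$.*

(c) *The triple $(A,f,K)$ is $\tau$-solvable.*

*In this case the limit in* (b) *depends only on $(A,f,K)$. It is the solution of (1.1) whenever that solution exists.*

*Proof.* Lemmas 3.2 and 2.6 give (a)⇒(b) and the final assertions. Lemma 3.4 gives (c)⇒(a).

(a)⇒(c). Run the scheme for $A^{(1)}$ with the contraction $(x,\xi)\mapsto(f(x),0)$, and output the first component. Suppose that $\mathrm{Fix}(T)=P\times\{\xi\}$, where $P$ meets $Q(A)$. By Lemma 3.2, the iterates are asymptotic to an approximating sequence $(v_n,\xi_n)$. Since $\xi_n\to\xi$, the sequence $\{v_n\}$ is approximating for $(A,f,P)$. By Lemma 2.6, this method is correct in the norm topology, whether or not (a) holds. Under (a) it also converges in $\tau$ when $P=K$.

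(b)⇒(a). Suppose that (a) fails, and take $\nu$, $\delta$ and $P_j$ from Lemma 3.3. Let $\Pi_j$ be the projection onto $P_j$, and fix $o\in K$. For numbers $0<c_i\le2^{-i}$ put

$$T_j=I-\sum_{i\le j}c_i(I-\Pi_i),\qquad T=I-\sum_{i\ge1}c_i(I-\Pi_i).$$

These mappings are nonexpansive. Since $\langle x-\Pi_ix,x-o\rangle\ge\|x-\Pi_ix\|^2$, their fixed point sets are $P_j$ and $K$ respectively. Also

$$\|Tx-T_jx\|\le\|x-o\|\sum_{i>j}c_i.$$

Suppose that $c_1,\dots,c_j$ have been chosen. The scheme with $T_j$ converges strongly to $u(P_j)$, so at some step $n_j>n_{j-1}$ it is within $\delta/6$ of that point. Require $\sum_{i>j}c_i$ to be so small that replacing $T_j$ by $T$ moves this iterate by at most $\delta/6$. Each $c_i$ is subject to only finitely many such requirements, so the induction can be completed. For the resulting $T$ we have $\nu(x_{n_{j+1}}-x_{n_j})\ge\delta/3$ for all $j$, contrary to (b). □

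When all feasible constraints are considered together, weak convergence of some method forces strong convergence of the viscosity scheme.

**Corollary 3.9.** *For every maximal monotone operator $A$, exactly one of the following holds.*

(i) *For every $m\ge0$, every contraction $f$ and every nonexpansive $T$ on $H\times\mathbf R^m$ with $\mathrm{Fix}(T)\cap D(A^{(m)})\ne\emptyset$, the scheme for $A^{(m)}$ converges strongly under* (H1) *and* (H2).

(ii) *For some $m$, some contraction $f$ and some triangle $K$ (possibly degenerate) that meets $D(A^{(m)})$, the triple $(A^{(m)},f,K)$ is not weakly solvable.*

*Proof.* The alternatives exclude each other by Theorem 3.8. Suppose that (i) fails. Lemma 3.2 gives an approximating sequence $\{v_n\}$ that does not converge strongly. Fix $o\in\mathrm{Fix}(T)\cap D(A^{(m)})$.

If $\{v_n\}$ has two weak cluster points $a$ and $b$, a subsequence with exactly these cluster points is approximating for $\operatorname{conv}\{o,a,b\}$.

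Otherwise, along a subsequence, $v_n\rightharpoonup a$ and $\|v_n-a\|\ge\varepsilon>0$. By (2.3), $\limsup_n\ell_{v_n}(a)\le-\kappa\varepsilon^2$, and $\ell_{v_n}(o)$ is bounded above. Add one coordinate, and consider the points $(v_n,(-1)^n)$ and the contraction $X\mapsto X-\lambda(X-(a,-2))$, where $0<\lambda<1$. At a point $(y,\xi)$, the expression in (2.3) equals

$$\ell_{v_n}(y)+\lambda\langle v_n-a,v_n-y\rangle+\lambda\big((-1)^n+2\big)\big((-1)^n-\xi\big).$$

For small $\lambda$ it is eventually negative at $(a,\pm1)$. For this $\lambda$ and large $\Lambda$ it is negative at $(o,\Lambda)$. So the sequence is approximating for the triangle with these three vertices.

In both cases weak well-posedness fails, and Lemma 3.4 gives (ii). □

Under property (E), condition (H2) can be dropped. The usual proof tests the iteration at a solution of the problem, but here we have no such solution. We use instead a limiting distance inequality, in the spirit of Bénilan's integral solutions [7], together with Lemma 2.5.

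**Theorem 3.10.** *Let $A_1,\dots,A_N$ be maximal monotone operators with property* (E)*, and let $K=\mathrm{Fix}(T)\cap\bigcap_i\overline{D(A_i)}$ be nonempty. Under* (H1) *alone, scheme (3.1) converges strongly to the point $x^*\in K$ of Lemma 3.7.*

*Proof.* Put $\Gamma_n=\Gamma_{x_n,\alpha_n}$ and $t_n=\alpha_1+\dots+\alpha_{n-1}$. Let $x(t)=x_n$ for $t_n\le t<t_{n+1}$. Suppose that the assertion fails, so that $\|x(\theta_k)-x^*\|^2\ge\varepsilon>0$ for some $\theta_k\to\infty$.

*Step 1: limiting distances.* Let $K_0$ be the intersection of $K$ with the closed linear span of $x^*$ and the $x_n$. Choose a dense sequence $w_1=x^*,w_2,\dots$ in $K_0$. By Lemma 3.1, for each $w\in K$ there is $c(w)\ge0$ such that

$$\|x_n-w\|^2-c(w)t_n\quad\text{is nonincreasing in }n.\tag{3.7}$$

Since $\alpha_n\to0$, Helly's selection theorem and a diagonal argument allow us to assume that

$$e(t,w)=\lim_k\|x(\theta_k+t)-w\|^2$$

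exists for all $t\in\mathbf R$ and all $w=w_i$. As $\{x_n\}$ is bounded, the limit then exists for all $w\in K_0$.

The function $e(t,\cdot)$ is continuous and coercive, and $e(t,\cdot)-\|\cdot\|^2$ is affine. We may therefore define

$$d(t)=\min_{w\in K_0}e(t,w),\qquad V(t)=e(t,x^*).$$

The function $V$ is bounded, $V(0)\ge\varepsilon$, and $V(t)-c(x^*)t$ is nonincreasing.

*Step 2: $V'\le-2\kappa V$ almost everywhere.* By Lebesgue's differentiation theorem and Lemma 2.5, almost every $t$ has the following two properties. The derivative $V'(t)$ exists and is finite, and there are $L\ge0$ and $\sigma_j\downarrow0$ with $d(t+\sigma_j)\ge d(t)-L\sigma_j$.

Fix such a $t$. Let $u$ minimize $e(t,\cdot)$, and put $y=(1-s)x^*+su$ with $s\in(0,1)$. Time increments of $e$ are affine in the second variable, so

$$\frac{e(t+\sigma_j,y)-e(t,y)}{\sigma_j}\ge(1-s)V'(t)-sL-o(1).$$

The increment of $\|x(\cdot)-y\|^2$ from $\theta_k+t$ to $\theta_k+t+\sigma_j$ equals $-2\sum\alpha_n\Gamma_n(y)$, where the sum runs over the intervening steps. The sum of these $\alpha_n$ tends to $\sigma_j$ as $k\to\infty$. Hence, for sufficiently large $k_j\to\infty$, there are intervening indices $n_j$ with

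$$\limsup_j2\Gamma_{n_j}(y)\le-(1-s)V'(t)+sL.\tag{3.8}$$

We also take $k_j$ so large that

$$\big|\,\|x(\theta_{k_j}+t+\sigma_j)-w_i\|^2-e(t+\sigma_j,w_i)\big|\le1/j\qquad\text{for }i\le j.$$

Passing to a subsequence, let $x_{n_j}\rightharpoonup b$ and $\|x_{n_j}-b\|^2\to\delta$. By (3.8) and Lemma 3.7, $b\in K_0$. Use (3.7) to compare $x_{n_j}$ with the two ends of its time interval. For every $i$ this gives

$$\limsup_je(t+\sigma_j,w_i)\le\|b-w_i\|^2+\delta\le e(t,w_i).\tag{3.9}$$

The left side is at least $d(t)$. By density,

$$d(t)\le\|b-w\|^2+\delta\le e(t,w)\qquad\forall w\in K_0.$$

Taking $w=b$ gives $\delta\ge d(t)$, and then taking $w=u$ gives $b=u$. Since $V$ is continuous at $t$, the case $i=1$ of (3.9) gives $\|u-x^*\|^2+\delta=V(t)$.

Because $b=u$, inequality (3.6) applies at our point $y$. Together with (3.8) it yields

$$-(1-s)V'(t)+sL\ge2\kappa\big(\|u-y\|^2+\delta\big)\ge2\kappa(1-s)^2V(t).$$

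Letting $s\to0$ proves the claim.

*Step 3: contradiction.* Since $V(t)-c(x^*)t$ is nonincreasing, for $t<t'$ we have

$$V(t')-V(t)\le\int_t^{t'}V'\le-2\kappa\int_t^{t'}V.$$

So $V$ is nonincreasing, and $V\ge\varepsilon$ on $(-\infty,0]$. The same inequality then gives $V(t)\ge2\kappa\varepsilon|t|$ for $t<0$. This contradicts the boundedness of $V$. □

**Theorem 3.11.** *For a maximal monotone operator $A$ on $H$, the following are equivalent.*

(a) *$A$ has property* (E).

(b) *For every closed ball $B$ whose interior meets $D(A)$, the operator $A+N_B$ is generated by a real-valued bifunction on the closure of its domain satisfying* (f1), (f2) *and* (f4′).

(c) *For every $m\ge0$, every contraction $f$ and every nonexpansive $T$ on $H\times\mathbf R^m$ whose fixed point set meets $\overline{D(A)}\times\mathbf R^m$, the scheme for $A^{(m)}$ converges strongly for all steps satisfying* (H1).

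(d) *For every segment $K\subset\overline{D(A)}\times\mathbf R$ and every constant mapping $f$, the triple $(A^{(1)},f,K)$ is weakly solvable.*

*If $\dim H<\infty$, then* (f4′) *can be replaced by* (f4) *in* (b).

*Proof.* Property (E) passes from $A$ to $A+N_B$, because $\langle n,v-y\rangle\ge0$ for $n\in N_B(v)$ and $y\in B$. Conversely, any two weakly convergent sequences lie in some such ball, so (E) for all the operators $A+N_B$ implies (E) for $A$. Lemma 3.6 now gives (a)⇔(b) and the last assertion.

Property (E) also passes to $A^{(m)}$, so Theorem 3.10 gives (a)⇒(c).

For (c)⇒(d), use the scheme for $A^{(2)}$ with $\alpha_n=(n+1)^{-1/2}$. The proof of Theorem 3.8 shows that it yields a correct method for $A^{(1)}$ and $f$. By (c), it converges whenever $\mathrm{Fix}(T)=K\times\{\xi\}$.

Finally, Lemmas 3.5 and 3.4 give (d)⇒(a). □

**Remark 3.12.** The scope of these results is as follows.

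(a) Unlike [14], we assume no common solution of the separate problems. Unlike [3, 4, 10], we assume neither maximality of $A+N_K$ nor solvability of the inclusion.

(b) The strongly monotone term $I-f$ is part of the problem. We make no claim about the merely monotone hierarchical problem.

(c) Hemicontinuity (f3) is neither used nor obtained in Theorem 3.11.

(d) We do not know whether (H2) can be removed from Theorem 3.8 for operators without property (E).

## 4. Applications

Besides (f1)–(f4), the paper [14] uses a second class of bifunctions. We say that $h:C\times C\to\mathbf R$ is of *type* (h) if it satisfies (f1) and (f2), is weakly upper semicontinuous in its first variable, and is convex in its second. Both classes can be split, even when the bifunctions are defined on different sets.

**Theorem 4.1.** *For $i=1,\dots,N$, let $C_i\subset H$ be closed and convex, and let $F_i:C_i\times C_i\to\mathbf R$ either satisfy* (f1)–(f4) *or be of type* (h)*. Let $S_1,\dots,S_M$ be nonexpansive on $H$, and suppose that*

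$$K=\bigcap_j\mathrm{Fix}(S_j)\cap\bigcap_iC_i\ne\emptyset.$$

*Let $f$ be a contraction, $\beta\in(0,1)$, and let* (H1) *hold. Put $y_{n,0}=x_n$, and define $y_{n,i}\in C_i$ and $x_{n+1}$ by*

$$\begin{cases}F_i(y_{n,i},y)+\frac1{\alpha_n}\langle y_{n,i}-y_{n,i-1},\,y-y_{n,i}\rangle\ge0,\quad\forall y\in C_i,\quad i=1,\dots,N,\\[2pt]x_{n+1}=\alpha_nf(y_{n,N})+(1-\alpha_n)\Big[(1-\beta)y_{n,N}+\frac\beta M\sum_jS_jy_{n,N}\Big].\end{cases}\tag{4.1}$$

*Then the scheme is well defined and converges strongly to the unique $x^*\in K$ such that*

$$\sum_{i=1}^NF_i(x^*,y)+\langle x^*-f(x^*),y-x^*\rangle\ge0,\quad\forall y\in K.\tag{4.2}$$

*Proof.* Let $F$ be one of the bifunctions, defined on $C$. For $v\in C$ put

$$Av=\{v^*:F(v,y)\ge\langle v^*,y-v\rangle\ \ \forall y\in C\},$$

and put $Av=\emptyset$ outside $C$. This operator is monotone. Under (f1)–(f4) it is maximal [1, 15].

For type (h) we check that $I+A$ is onto. Fix $z\in H$, $y_0\in C$ and $R>1$. Ky Fan's inequality [16], applied on the weakly compact set $C_R=\{y\in C:\|y-y_0\|\le R\}$, gives $v\in C_R$ with

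$$F(v,y)+\langle v-z,y-v\rangle\ge0,\quad\forall y\in C_R.\tag{4.3}$$

Let $c$ be the maximum of $F(\cdot,y_0)$ on $\{y\in C:\|y-y_0\|\le1\}$. If $\|v-y_0\|=R$, put $w=y_0+(v-y_0)/R$. Monotonicity and convexity give $F(v,w)\le-F(w,v)\le(R-1)c$. Then (4.3) with $y=w$ forces $R\le c+\|z-y_0\|$. So $\|v-y_0\|<R$ for large $R$, and convexity extends (4.3) to all $y\in C$. Thus $z-v\in Av$, and $A$ is maximal by Minty's theorem.

In both cases, if $v_n\rightharpoonup a$ along the graph of $A$ and $y\in C$, then

$$\liminf_n\ell_{v_n}(y)\ge\liminf_n\big(-F(v_n,y)\big)\ge F(y,a).\tag{4.4}$$

Since $F(y,\cdot)$ is convex and $F(y,y)=0$, property (E) follows. For $x\in C$ and $v=J^A_rx$ we have $\|v-x\|^2=-r\ell_v(x)$, and (4.4) shows that this tends to $0$ as $r\to0$. Hence $C_A=C$.

Put $T=\frac1M\sum_jS_j$. Its fixed point set is $\bigcap_j\mathrm{Fix}(S_j)$, since this intersection is nonempty [6]. So (4.1) is a case of (3.1), and Theorem 3.10 gives $x_n\to x^*=\lim_{\alpha\to0}\bar x_\alpha\in K$.

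To identify the limit, let $G(x,y)=\sum_iF_i(x,y)+\langle x-f(x),y-x\rangle$. Apply (3.2) at $\bar x_\alpha$, and use (4.4) and the monotonicity of $I-f$. This gives $G(y,x^*)\le0$ for all $y\in K$. For $y_t=x^*+t(y-x^*)$ with $0<t<1$, it follows that

$$0\le(1-t)G(y_t,x^*)+tG(y_t,y)\le tG(y_t,y).$$

Dividing by $t$ and letting $t\to0$ proves (4.2). Uniqueness follows from $G(x,y)+G(y,x)\le-\kappa\|x-y\|^2$. □

**Remark 4.2.** Take $S_j=I$, $f\equiv x$, $F_1=rF$ and $F_2=rh$. Then (4.1) computes the joint resolvent (1.2) at $x$ from the separate resolvents of $F$ and $h$. This requires neither the coercivity hypothesis (H) of [14, Lemma 2.3] nor closedness of $\operatorname{span}(C-C)$.

Theorem 3.10 also applies to all maximal monotone operators with closed domain. For these, (E) follows from the inequality $\ell_v(y)\ge\langle y^*,v-y\rangle$ with $y^*\in Ay$.

The negative alternative of Theorem 3.8 occurs already in the plane.

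**Example 4.3.** On the half-plane $t>0$, let

$$A_0(s,t)=\big(4s+s\sin\log t,\ -s^2/t\big).$$

The diagonal entries of the Jacobian are $4+\sin\log t\ge3$ and $s^2/t^2$. The sum of its off-diagonal entries has modulus at most $3|s|/t$. So its symmetric part is positive semidefinite, and $A_0$ is monotone. Also

$$\langle A_0(s,t),(s,t)\rangle=s^2(3+\sin\log t)\ge0.$$

Hence $A_0$ has a maximal monotone extension $A$ with $0\in A(0)$.

Let $K=\mathbf R\times\{0\}$, which meets $D(A)$, and let $f\equiv(12,0)$. For $v=(s,t)$ with $0<t<1$ and $s=12/(5+\sin\log t)$,

$$\langle A_0v+v-f(v),v-y\rangle=t^2-s^2<0\qquad\forall y\in K.$$

Letting $t\to0$, we see that every point of $[2,3]\times\{0\}$ is the limit of an approximating sequence.

By Theorem 3.8, for every choice of steps satisfying (H1) and (H2), the scheme for $A$ diverges for some nonexpansive mapping of the plane with fixed point set $K$. By Lemma 3.4, every correct method diverges, with probability as close to one as we wish, for some proximal mapping of $\mathbf R^3$ whose fixed point set is a line $K\times\{\xi\}$.
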